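# Every Decision Is a Goal: The Exact World Model in Optimal Q-Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal Q-function mixes the dynamics, the reward and the discount factor. Existing guarantees for recovering general stochastic dynamics from it assume that the rewards are known and span the state space. We determine exactly what optimal Q-values encode, for any connected, smoothly parameterised family of goals. Call a state a *decision state* if its optimal action depends on the goal. In a finite MDP, under a non-degeneracy condition that holds almost surely, we prove that the Q-values are informationally equivalent to the *option model between decision states*. If every state is a decision state, the Q-values alone therefore determine the transition kernel, the discount factor and all the rewards. Mixtures of two unknown rewards can suffice, even if both ignore all but one state variable. The mechanism is that each change of action leaves a kink in the value function, and the kink is the value of the goal "reach this state", for which the agent was never trained. Recovery from approximate Q-values is a linear program, and after a small random perturbation of action costs its error is polynomially bounded. We also extend identification to generic stochastic kernels on continuous state spaces of any dimension.

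## 1 Introduction

**Motivation.** Different environments can have the same value functions [3], so it is unclear how much a model-free agent knows about its world. Letcher et al. [1] showed that training on several goals can remove this ambiguity. Given the rewards and the discount factor, each goal supplies one linear equation for each row of the transition kernel $P$. These equations generically determine $P$ once the rewards span the state space.

This condition is far from the way agents are trained. Goals usually concern a few variables, such as position, and so cannot span the functions of the full state. Yet the experiments of [1] find that agents trained on position goals also encode the dynamics of velocity. Moreover, someone auditing a trained agent may not know its rewards at all. This leaves two questions.

1. *For a given family of goals, exactly which part of the world do optimal Q-values encode?*
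2. *Can that part be read off without knowing the rewards?*

We answer both. What an optimal agent knows is governed by where it *decides*. As the goal varies, the action at some state $x$ eventually changes, and the derivative of the value function jumps. A smooth reward contributes nothing to the jump, which is a multiple of the discounted probability of reaching $x$. Each decision thus acts as an extra goal whose reward is known.

**Contributions.**

1. *Exact characterisation.* Two models have the same optimal Q-values if and only if they have the same option model between decision states (Theorem 1). For fully supported kernels this gives necessary and sufficient conditions for recovering $P$, with known or unknown rewards.
2. *Unrewarded variables.* Goals that track one scalar feature almost surely determine the entire kernel, provided that maximising and minimising the feature call for different actions (Corollary 1).
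3. *Approximate recovery.* For mixtures of two rewards, a linear program recovers the model from finitely many approximate Q-functions. The error bound involves no unknown condition number, and it is polynomial under smoothed analysis (Theorem 2).
4. *Continuous MDPs.* Mixtures of two rewards identify generic stochastic kernels on a box in $\mathbb R^d$ (Theorem 3). Continuous stochastic kernels with goal-conditioned policies are the case left open in [1].

**Limitations.** We study optimal Q-values, or approximations to them, over a connected family of goals, whereas [1] allows arbitrary policies and goal sets. The accuracy required in Theorem 2 is inverse polynomial in the number of states. Theorem 3 is generic in the sense of Baire and gives no rate. Our results exhibit a mechanism for learning unrewarded variables, but they do not cover the four-goal, deterministic, continuous experiment of [1].

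## 2 Problem Setting

Until Section 3.3, the state and action spaces are finite, with $n=|\mathcal S|\ge2$ and $m=|\mathcal A|\ge 2$.

**Goal-conditioned models.** The goal space $\mathcal G$ is a closed interval or a connected open subset of a Euclidean space. A *model* $\mathcal M=(P,\gamma,r)$ consists of a transition kernel with rows $P(s,a)\in\Delta(\mathcal S)$, a discount factor $\gamma\in(0,1)$, and rewards $r_g\in\mathbb R^{\mathcal S\times\mathcal A}$ that are continuously differentiable in $g$. Its optimal values are the unique solution of

$$Q_g=r_g+\gamma PV_g,\qquad V_g(s)=\max_aQ_g(s,a).\tag{1}$$

We write $H=1/(1-\gamma)$. The *gap* of a state-action pair is $z_g(s,a)=V_g(s)-Q_g(s,a)\ge0$, and an action is optimal if its gap is zero. A deterministic policy $\pi$ has value $V_g^\pi=(I-\gamma P^\pi)^{-1}r_g^\pi$.

The convention of [1] is the special case $r_g=Pu_g$, where the *landing reward* $u_g\in\mathbb R^{\mathcal S}$ is again $C^1$ in $g$. Then $Q_g=PM_g$ for the *probe* $M_g=u_g+\gamma V_g$.

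Some restriction on unknown rewards is unavoidable. For any $\tilde P$ and $\tilde\gamma$, the reward $\tilde r_g=Q_g-\tilde\gamma\tilde PV_g$ reproduces $Q$ and is locally Lipschitz in $g$. So Lipschitz dependence on the goal identifies nothing about $P$. We show that $C^1$ dependence can identify everything.

**Decision states and the option model.** Let $D$ be the set of states at which no single action is optimal for all goals, and let $N=\mathcal S\setminus D$. For $s\in N$, fix an action $\pi^\circ(s)$ that is optimal for all goals. Both $D$ and $\pi^\circ$ can be read from $Q$.

Start from $(s_0,a_0)=(s,a)$ and follow $\pi^\circ$ until the next decision, at time $\tau=\min\{i\ge1:s_i\in D\}$. The *option model* [4] consists of

$$\Phi(x\mid s,a)=\mathbb E\big[\gamma^\tau\mathbf 1\{s_\tau=x\}\big]\quad(x\in D),\qquad \rho_g(s,a)=\mathbb E\Big[\sum_{i<\tau}\gamma^ir_g(s_i,a_i)\Big],$$

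with $\gamma^\infty=0$. It records where the next decision is made and what is earned on the way. If $D=\mathcal S$, then $\Phi=\gamma P$ and $\rho=r$.

**Regularity.** A state has a *tie* at a goal if it has several optimal actions. Along a $C^1$ path $g:[0,1]\to\mathcal G$ we write $V_t$ for $V_{g(t)}$, and likewise for other quantities. The path is *regular* if:

- ties occur only at finitely many times $0<t_1<\dots<t_K<1$;
- at time $t_k$, exactly one state $x_k$ has a tie;
- $t\mapsto V_t$ is not differentiable at $t_k$.

A model is *regular* if some regular path has $\{x_1,\dots,x_K\}=D$. Informally, decisions change one at a time. This is a property of $Q$ alone, and it is generic in two senses.

**Proposition 1 (Regularity).**

*(a) For every model and Lebesgue-almost every goal-independent cost $c\in\mathbb R^{\mathcal S\times\mathcal A}$, the model with rewards $r_g-c$ is regular.*

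*(b) Fix $\gamma$ and landing rewards such that no $u_g$ is constant on $\mathcal S$. Then the model is regular for almost every $P$.*

Proof in Appendix A.3.

## 3 Main Results

### 3.1 Finite Space, Exact Values

Table 1 summarises the conditions for recovery.

Table 1: Recovery of a fully supported kernel. The last two rows concern regular models.

| Known besides $Q$ | Condition | Status |
|---|---|---|
| $u,\gamma$ | rewards span $\mathbb R^{\mathcal S}$ | generically sufficient [1] |
| $u,\gamma$ | rewards and constants span $\mathbb R^N$ | necessary and sufficient |
| nothing | $N=\varnothing$ | necessary and sufficient |

**Theorem 1 (What Q-values encode).** *Let $\mathcal M$ be a regular model, and let $\tilde{\mathcal M}$ be any model on the same states, actions and goals.*

*(a) **Equivalence.** We have $\tilde Q=Q$ if and only if $(\tilde\Phi,\tilde\rho)=(\Phi,\rho)$, where both option models are formed with the $D$ and $\pi^\circ$ of $\mathcal M$.*

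*(b) **Unknown rewards.** If $D=\mathcal S$, then $\tilde Q=Q$ implies $\tilde P=P$, $\tilde\gamma=\gamma$ and $\tilde r=r$. If $D\ne\mathcal S$ and $P$ has positive entries, some model has $\tilde Q=Q$ and $\tilde P\neq P$.*

*(c) **Known rewards.** For landing rewards,*

$$\dim\operatorname{span}\{M_g:g\in\mathcal G\}=|D|+\dim\operatorname{span}\{u_g|_N:g\in\mathcal G\}.\tag{2}$$

*If the restrictions $u_g|_N$ and the constants span $\mathbb R^N$, then $(Q,u,\gamma)$ determines $P$, and some $n-1$ of the goals already suffice. If $P$ has positive entries, this spanning condition is also necessary.*

Proof in Appendix A.2.

The proof has two steps. First, the jump of $\partial_tV_t$ at $t_k$ is a positive multiple of

$$h_k(s)=\mathbb E_s\big[\gamma^{\text{time to reach }x_k}\big],$$

computed under the policy that is optimal at that goal. Second, one must show that the $h_k$ span enough functions. This is not automatic, because they are computed under different policies. Indeed, goal-conditioned values for reaching all $n$ states can be linearly dependent [1]. Along a path, however, consecutive policies differ at only one state. This yields a telescoping identity that expresses every relevant function in terms of the $h_k$, with bounded coefficients (Lemma 2).

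The term $|D|$ in (2) is produced by optimisation. If one fixed policy is evaluated for all goals, the probes span a space of the same dimension as the rewards. Regularity also matters. For $u_t=(t-\frac12)u$, all decisions change at once and the probes span at most two dimensions.

Call a feature $\varphi:\mathcal S\to\mathbb R$ *steerable* if at no state is the same action optimal for both landing rewards $\varphi$ and $-\varphi$. This is an open condition on $P$.

**Corollary 1 (Position-only goals).** *Fix $\gamma$ and a feature $\varphi$ taking at least three values. Consider the goals $u_g(s)=-(\varphi(s)-g)^2$ for $g\in\mathbb R$. For almost every $P$ under which $\varphi$ is steerable, the optimal Q-values alone determine $P$, $\gamma$ and $r$.*

Proof in Appendix A.4.

These rewards span only three dimensions, however many states there are.

**Example (point mass).** Let $\mathcal S=X\times Y$ for finite sets of positions $X\subset\mathbb R$ and velocities $Y\subset\mathbb R$, with $|X|\ge3$ and $|Y|\ge2$. Under action $a\in\{\pm1\}$, draw the next position and velocity independently, with weights $e^{-(x'-x-v)^2}$ and $e^{-(v'-v-a)^2}$. Position is steerable (Appendix A.4). Hence, for almost every kernel near this one, position goals determine the joint dynamics of position and velocity among *all* kernels.

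The same kinks are visible in behaviour when the agent samples its actions from a softmax.

**Corollary 2 (Behaviour alone).** *Let $\mathcal M$ be regular with $D=\mathcal S$, and suppose the agent chooses $a$ with probability proportional to $\exp(\beta Q_g(s,a))$. With $P$, $\gamma$, $r$ and $\beta>0$ all unknown, these probabilities determine the optimal actions for every reward in $\mathbb R^{\mathcal S\times\mathcal A}$.*

Proof in Appendix A.4.

### 3.2 Finite Space, Approximate Values

Let $\mathcal G=[0,1]$ and $r_t=(1-t)r_0+tr_1$, normalised so that $\|r_1-r_0\|_\infty\le1$. At every goal, at least $n$ pairs have zero gap. The model has *margin* $\kappa\in(0,1]$ if at most $n+1$ pairs have $z_t<\kappa$ for each $t$, and at most $n$ do for $t\in\{0,1\}$. In words, no two decisions are close at the same goal.

Suppose we are given $\hat Q_t$ with $\|\hat Q_t-Q_t\|_\infty\le\epsilon$, for $t$ in a uniform grid $\mathcal T$ of $[0,1]$. Put $\hat V_t(s)=\max_a\hat Q_t(s,a)$. For each $(s,a)$, let $(\hat p,\hat\alpha,\hat\beta)$ solve the linear program

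$$\min_{p\ge0,\ \|p\|_1\le1,\ \alpha,\beta\in\mathbb R}\ \ \max_{t\in\mathcal T}\ \big|\alpha+\beta t+p\cdot\hat V_t-\hat Q_t(s,a)\big|.\tag{3}$$

The program uses neither the rewards nor the discount factor.

**Theorem 2 (Stable recovery).**

*(a) **Upper bound.** Suppose $D=\mathcal S$, the margin is $\kappa$, and the mesh of $\mathcal T$ is at most $\kappa/(8H)$. Then the path is regular with $K\le\sqrt{2nH/\kappa}$, and for every $(s,a)$,*

$$\|\hat p-\gamma P(s,a)\|_1\le\frac{128\,HK\,\epsilon}{\kappa}.$$

*(b) **Lower bound.** For $\epsilon\le\kappa\le1/8$, every estimator has worst-case error at least $\epsilon/(2\kappa)$ over such models with $n=K=3$ and $H=2$. This holds even if it knows the rewards and sees every goal.*

*(c) **Smoothed margin.** Take any $P,\gamma,r_0,r_1$ with $\|r_1-r_0\|_\infty\le1$. Subtract from every $r_t$ the same cost $c$, whose entries are independent exponential variables of mean $\sigma\le1$. For $\delta\in(0,1)$, with probability at least $1-\delta$ the resulting model has margin*

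$$\kappa=\frac{\delta\sigma^2}{6Hn^2m^2}.$$

*If the unperturbed gaps satisfy $z_0+z_1\ge\Delta>0$ at every pair, then also $D=\mathcal S$, except with probability at most $nm\,e^{-\Delta/(2H\sigma)}$.*

Proof in Appendix A.5.

So take any finite MDP and any two rewards that share no optimal action, and add a small random cost. Polynomially many mixtures, with Q-values of inverse polynomial accuracy, then reveal the kernel in polynomial time. The estimate $\|\hat p\|_1$ of $\gamma$ obeys the same error bound.

Identification remains stable when the dependence of the reward on the goal is unknown and nonlinear.

**Proposition 2 (Nonlinear goals).** *Let $\mathcal M$ have a regular path with $\{x_1,\dots,x_K\}=\mathcal S$. Suppose the times $0,t_1,\dots,t_K,1$ are at least $\ell$ apart, and $\partial_tV_t(x_k)$ jumps by at least $j>0$ at $t_k$. Suppose the rewards of $\mathcal M$ and $\tilde{\mathcal M}$ are $C^2$ along the path, with second derivatives bounded by $B$. If $\|\tilde Q_t-Q_t\|_\infty\le\epsilon$ for all $t$, where $0<\epsilon\le HB\ell^2$, then*

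$$\|\tilde\gamma\tilde P(s,a)-\gamma P(s,a)\|_1\le\frac{48HK}{j}\sqrt{HB\epsilon}\qquad\text{for all }(s,a).$$

Proof in Appendix A.5.

### 3.3 Continuous Space

Let $\mathcal S\subset\mathbb R^d$ be a compact box and let $\mathcal A$ be finite. Fix $\gamma$ and continuous landing rewards $u_0,u_1$ such that no mixture $u_t=(1-t)u_0+tu_1$, $t\in[0,1]$, is constant. Consider the kernels with jointly continuous, strictly positive densities $p(s'\mid s,a)$, in the supremum norm. Let $\mathcal U$ be the open set of those for which at no state is the same action optimal for both $u_0$ and $u_1$.

**Theorem 3 (Continuous).** *For every kernel in a dense $G_\delta$ subset of $\mathcal U$, the optimal values $(Q_t)_{t\in[0,1]}$ determine $(P,\gamma,r)$ among all models that have square-integrable transition densities and bounded rewards affine in $t$.*

Proof in Appendix A.6.

No parametric form is assumed for the noise, and $u_0,u_1$ may depend on a single coordinate. For example, $\mathcal U$ contains the point mass above when $X,Y$ are intervals, $u_0=-(x+T)^2$, $u_1=-(x-T)^2$ and $T$ is large. The proof uses perturbations that are small only in the supremum norm, and we make no claim about generic smooth kernels.

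## 4 Method

**Exact values.** Follow a regular path. Collect the jumps of $\partial_tQ_t$ as the columns of $J_Q\in\mathbb R^{nm\times K}$, and those of $\partial_tV_t$ as the columns of $J_V\in\mathbb R^{n\times K}$. Taking jumps in (1) removes the reward and leaves $J_Q=\gamma PJ_V$. If every state switches along the path, Lemma 2 shows that $J_V$ has rank $n$. We obtain an inverse Bellman equation that needs no reward:

$$\gamma P=J_QJ_V^{+},\qquad r_g=Q_g-J_QJ_V^{+}V_g.$$

The discount factor is any row sum of $J_QJ_V^+$.

**Approximate values.** There is no need to locate the kinks or to differentiate a learned network. Program (3) minimises the Bellman residual, as $P$-learning does [1], but fits the reward and the discount together with the kernel. The kinks appear only in the analysis.

## 5 Related Work

**World models from agents.** The closest work is Letcher et al. [1], from which we take the question and the view of values as probes. Their conditions are sufficient ones, assume known rewards and discount, and give goal-conditioned error bounds in terms of the inverse of the probe matrix. Adamczyk [7] treats deterministic dynamics with a known reward. Richens et al. [2] and Cifuentes [6] recover dynamics from policies for known sequential goals. Batra [5] classifies the kernels that have the same optimal actions for *every* reward. Corollary 2 obtains these optimal actions from softmax behaviour along one path of unknown rewards.

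**Geometry of value functions.** Regions of constant optimal policy go back to Smallwood [9]. Dadashi et al. [8] show that policies differing at one state have values on a line. More generally, policies differing only on a set of states have values in an affine space spanned by the corresponding columns of the resolvent. Lemma 1 is a differential form of their line theorem. Lemma 2 shows that the edges met along a single path already span the whole space, with controlled coefficients.

**Decision states and options.** Option models are due to Sutton et al. [4]. Goyal et al. [10] use states at which the policy depends on the goal to guide exploration, and call them decision states. Weisz et al. [11] show that an MDP in which all policies have linear Q-functions becomes approximately a linear MDP once one skips the states where actions barely differ. Theorem 1 has a related form, but it concerns identification and uses only the optimal policies of the given goals.

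**Inverse RL.** Identifiability results for rewards usually fix the dynamics [15, 16]. Rawat and Rust [17] survey the restrictions used to separate preferences, beliefs and discounting. Theorem 1(b) separates all three from Q-values, assuming of the reward only that it is $C^1$ in the goal.

**Techniques.** Reading parameters from the kinks of a piecewise linear function is the basis of extraction attacks on ReLU networks [12, 13]. The proof of Theorem 2(c) is an isolation argument in the spirit of [14].

## 6 Conclusion

The optimal Q-values of a goal-conditioned agent encode the option model between its decisions and nothing else. Narrow goals can therefore force a complete world model, provided they make the agent's choices vary at every state. The converse matters for auditing. Where all goals prescribe the same behaviour, Q-values reveal only the reward collected and the discounted location of the next decision.

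**Future directions.** Two questions remain open. Does Theorem 1 have an analogue for smooth continuous dynamics with multi-dimensional goals? And what do Q-values encode when their error exceeds the margin, so that nearby decisions cannot be resolved?

## A Proofs

### A.1 Supporting Results

We use one standard fact. Let $\pi$ be a policy, let $X\subseteq\mathcal S$, and let $T_X=\min\{i\ge0:s_i\in X\}$. For any prescribed values on $X$, exactly one function satisfies $f=\gamma P^\pi f$ outside $X$, namely

$$f(s)=\mathbb E^\pi_s\big[\gamma^{T_X}f(s_{T_X})\big].\tag{4}$$

This follows by iterating the equation, since $\gamma<1$. In particular, the space

$$\mathcal H=\{f\in\mathbb R^{\mathcal S}: f(s)=\gamma P(s,\pi^\circ(s))\cdot f\ \text{ for all }s\in N\}$$

has dimension $|D|$. On a regular path we put $t_0=0$ and $t_{K+1}=1$.

**Lemma 1 (A decision is a goal).** *On a regular path, a single policy $\pi_k$ is uniquely optimal on $(t_k,t_{k+1})$. The policies $\pi_{k-1}$ and $\pi_k$ differ exactly at $x_k$, so $x_k\in D$. Moreover,*

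$$\partial_tV(t_k+)-\partial_tV(t_k-)=j_kh_k,\qquad\text{where } j_k>0\ \text{ and }\ h_k(s)=\mathbb E_s^{\pi_k}\big[\gamma^{T_{\{x_k\}}}\big].$$

*Proof.* Since $Q_t$ is continuous, a uniquely optimal action remains so at nearby times. This gives the policies $\pi_k$, and shows that $\pi_{k-1}=\pi_k$ outside $x_k$. On $[t_k,t_{k+1}]$ we have $V_t=V_t^{\pi_k}$, which is $C^1$, so the one-sided derivatives exist. Their difference $J$ at $t_k$ is non-zero by regularity, and hence $\pi_{k-1}\ne\pi_k$. Also $J\ge0$, because $V_t\ge V_t^{\pi_{k-1}}$ with equality on $[t_{k-1},t_k]$.

For $s\ne x_k$, the identity $V_t(s)=r_t(s,\pi_k(s))+\gamma(P^{\pi_k}V_t)(s)$ holds on both sides of $t_k$. As $r_t$ is $C^1$, we get $J=\gamma P^{\pi_k}J$ outside $x_k$. By (4), $J=J(x_k)h_k$. □

**Lemma 2 (Telescoping).** *Suppose a regular path has $\{x_1,\dots,x_K\}=D$. Then each $h_k$ lies in $\mathcal H$, and every $f\in\mathcal H$ can be written as*

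$$f=\sum_{k=1}^Kb_kh_k\qquad\text{with }|b_k|\le4H\|f\|_\infty.$$

*Proof.* Each $\pi_k$ is uniquely optimal for some goal, so it agrees with $\pi^\circ$ on $N$. Since $x_k\notin N$, this gives $h_k\in\mathcal H$.

Given $f\in\mathcal H$, let $w=(I-\gamma P^{\pi_K})f$. Then $w$ vanishes on $N$, and $\|w\|_\infty\le2\|f\|_\infty$. For $0\le k\le K$, define

$$w_k=w\,\mathbf 1_{\{x_1,\dots,x_k\}},\qquad f_k=(I-\gamma P^{\pi_k})^{-1}w_k.$$

Then $f_0=0$, $f_K=f$ and $\|f_k\|_\infty\le2H\|f\|_\infty$.

At any $s\ne x_k$, both $w_k(s)=w_{k-1}(s)$ and $\pi_k(s)=\pi_{k-1}(s)$. Subtracting the equations for $f_k$ and $f_{k-1}$ gives

$$f_k-f_{k-1}=\gamma P^{\pi_k}(f_k-f_{k-1})\quad\text{outside }x_k.$$

By (4), $f_k-f_{k-1}=b_kh_k$ with $b_k=f_k(x_k)-f_{k-1}(x_k)$. Summing over $k$ proves the claim. □

### A.2 Proof of Theorem 1

**Part (a).** We begin with two observations that hold in either model.

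First, for $x\in D$, let $f_x\in\mathcal H$ be the function equal to $\mathbf 1_x$ on $D$. By (4), $\Phi(x\mid s,a)=\gamma P(s,a)\cdot f_x$.

Second, for any prescribed values on $D$, the contraction principle gives exactly one $v\in\mathbb R^{\mathcal S}$ with

$$v(s)=r_g(s,\pi^\circ(s))+\gamma P(s,\pi^\circ(s))\cdot v\qquad(s\in N).\tag{5}$$

Iterating (5) up to time $\tau$ shows that

$$r_g+\gamma Pv=\rho_g+\Phi\,v|_D.\tag{6}$$

In $\mathcal M$, the function $V_g$ solves (5), so $Q_g=\rho_g+\Phi V_g|_D$.

Suppose $\tilde Q=Q$. Then $\tilde V=V$, and (1) gives

$$(\tilde\gamma\tilde P-\gamma P)V_g=r_g-\tilde r_g.$$

Restrict this to a regular path with $\{x_1,\dots,x_K\}=D$. The right side is $C^1$, so Lemma 1 gives $(\tilde\gamma\tilde P-\gamma P)h_k=0$ for all $k$. By Lemma 2, $\tilde\gamma\tilde P=\gamma P$ on $\mathcal H$. Hence $f_x$ also satisfies the equations that define $\tilde f_x$. It follows that $\tilde f_x=f_x$ and $\tilde\Phi=\Phi$. Since $V_g$ solves (5) in both models, (6) gives $\tilde\rho=\rho$.

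Conversely, suppose the option models agree. Let $v$ solve (5) in $\tilde{\mathcal M}$, with $v=V_g$ on $D$. By (6),

$$\tilde r_g+\tilde\gamma\tilde Pv=\rho_g+\Phi V_g|_D=Q_g.$$

Evaluating at $(s,\pi^\circ(s))$ for $s\in N$ gives $v(s)=V_g(s)$. Thus $v=V_g$, so $Q_g$ solves (1) for $\tilde{\mathcal M}$. By uniqueness, $\tilde Q_g=Q_g$.

**Part (b).** If $D=\mathcal S$, part (a) gives $\tilde\gamma\tilde P=\gamma P$ and $\tilde r=r$. Taking row sums gives $\tilde\gamma=\gamma$.

Otherwise choose $y\in N$ and put $\nu=\mathbf 1_y-\gamma P(y,\pi^\circ(y))$. Then $\nu\cdot V_g=r_g(y,\pi^\circ(y))$ for all $g$. For small $\eta>0$, define

$$\tilde\gamma=\gamma+\eta(1-\gamma),\qquad\tilde\gamma\tilde P(s,a)=\gamma P(s,a)+\eta\nu,\qquad\tilde r_g(s,a)=r_g(s,a)-\eta\, r_g(y,\pi^\circ(y)).$$

This is a model because $P$ has positive entries, and $\tilde r_g+\tilde\gamma\tilde PV_g=Q_g$. The row $\tilde P(y,\pi^\circ(y))$ is a proper mixture of $P(y,\pi^\circ(y))$ and $\mathbf 1_y$, so $\tilde P\ne P$.

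**Part (c).** Let $W=\operatorname{span}\{M_g\}$. It contains the one-sided derivatives of $t\mapsto M_t$, and hence their jumps $\gamma j_kh_k$. By Lemma 2, $\mathcal H\subseteq W$.

Define $\Lambda:\mathbb R^{\mathcal S}\to\mathbb R^N$ by $(\Lambda f)(s)=f(s)-\gamma P(s,\pi^\circ(s))\cdot f$. Its kernel is $\mathcal H$, of dimension $|D|$, so it is onto. We have $\Lambda M_g=u_g|_N$ and $\Lambda\mathbf 1=(1-\gamma)\mathbf 1$. Rank–nullity on $W$ gives (2). It also shows that $W+\mathbb R\mathbf 1=\mathbb R^{\mathcal S}$ exactly when the stated spanning condition holds.

For fixed $(u,\gamma)$, a kernel $\tilde P$ has optimal values $Q$ if and only if $\tilde PM_g=PM_g$ for all $g$. Equivalently, every row of $\tilde P-P$ is orthogonal to $W+\mathbb R\mathbf 1$. If this space is $\mathbb R^{\mathcal S}$, then $\tilde P=P$, and $n-1$ probes that form a basis together with $\mathbf 1$ suffice. Otherwise a positive row can be perturbed in an orthogonal direction. □

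### A.3 Proof of Proposition 1

We prove a more general statement, which is used again for Theorem 3.

**Lemma 3.** *Suppose each pair $e=(s,a)$ has its own parameter $\theta_e$, ranging over an open convex subset of a Euclidean space. Suppose $P(e)$ and $r_g(e)$ depend affinely on $\theta_e$ and on no other parameter. Assume that for all parameter values, goals $g$, policies $\pi$ and pairs $e$ not used by $\pi$, the affine map*

$$\theta_e\mapsto r_g(e)+\gamma P(e)\cdot V_g^\pi$$

*is non-constant. Then the model is regular for almost every $\theta$.*

*Proof.* Fix a $C^1$ path, a policy $\pi$, and the parameters of the pairs used by $\pi$. These determine $V^\pi_t$. For every other pair $e=(s,a)$, let

$$y_e(t)=V_t^\pi(s)-r_t(e)-\gamma P(e)\cdot V_t^\pi=\alpha_e(t)-\theta_e\cdot\beta_e(t).$$

Here $\alpha_e$ and $\beta_e$ are $C^1$, and $\beta_e$ never vanishes.

Cover $[0,1]$ by finitely many intervals, on each of which some coordinate $\beta_{e,l}$ is non-zero. On such an interval, fix the other coordinates of $\theta_e$ and write $y_e=\beta_{e,l}\,(\psi-\theta_{e,l})$ with $\psi\in C^1$. If $y_e$ and $y_e'$ vanish together, then $\theta_{e,l}$ is a critical value of $\psi$. By the theorems of Sard and Fubini, for almost every $\theta_e$ all zeros of $y_e$ are simple, and hence finite in number.

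At any fixed time, $y_e$ vanishes only on a hyperplane of parameters. So, almost surely, no $y_e$ vanishes at an endpoint and no two of them have a common zero. There are finitely many policies, so for almost every $\theta$ these statements hold for all $\pi$ at once.

For such $\theta$, suppose there is a tie at time $t$, and let $\pi$ be optimal there. Then $y_e(t)=z_t(e)$. So $t$ lies in a finite subset of $(0,1)$, and exactly one pair $e$ outside $\pi$ is optimal. Suppose $V$ were differentiable at $t$. Since $V-V^\pi\ge0$ vanishes at $t$, the two functions would have the same derivative there. Then $z(e)$ would have derivative $y_e'(t)\ne0$ at an interior minimum, which is impossible. Hence the path is regular.

If $\mathcal G$ is a closed interval, use the path that traverses it. Otherwise, fix a countable dense subset of $\mathcal G$ and one $C^1$ path through each of its finite subsets. Almost surely all these paths are regular. For $s\in D$ and each action $a$, the goals at which $a$ is suboptimal at $s$ form a non-empty open set. In either case, one of our paths meets all these sets. Along it the optimal action changes at every $s\in D$, so $\{x_1,\dots,x_K\}=D$ by Lemma 1. □

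For Proposition 1(a), take $\theta_e=c(e)$. For part (b), let $\theta_e$ parameterise the row $P(e)$ in the open simplex. The map in Lemma 3 is then $P(e)\mapsto P(e)\cdot M$, where $M=u_g+\gamma V_g^\pi$. The vector $M$ is non-constant, because $(I-\gamma P^\pi)M=u_g$ is non-constant. □

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** No $u_g$ is constant, since $\varphi$ takes at least three values. By Proposition 1(b), almost every $P$ gives a regular model.

Up to a positive factor and an additive constant, neither of which affects optimal actions, $u_g$ equals $\operatorname{sign}(g)\varphi-\varphi^2/(2|g|)$. This tends to $\pm\varphi$ as $g\to\pm\infty$. By steerability, each action at each state is strictly suboptimal for $\varphi$ or for $-\varphi$. By continuity it is suboptimal for some goal. Hence $D=\mathcal S$, and Theorem 1(b) applies. □

**The point mass.** Both coordinate distributions have strictly monotone likelihood ratios in their centres. Fix either constant policy $\pi$, take the landing reward $\varphi(x,v)=x$, and let $M=\sum_{i\ge0}(\gamma P^\pi)^i\varphi$.

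The operator $P^\pi$ preserves functions that are non-decreasing in both coordinates. So $M$ is non-decreasing in $v$ and strictly increasing in $x$. A larger $v$ strictly raises the law of $x'$, so $M=\varphi+\gamma P^\pi M$ is strictly increasing in $v$ as well. Therefore $P(s,+1)\cdot M>P(s,-1)\cdot M$ at every state.

Taking $\pi\equiv+1$ shows that $+1$ is uniquely optimal everywhere for $\varphi$. Taking $\pi\equiv-1$ shows that $-1$ is uniquely optimal everywhere for $-\varphi$. The same argument applies when $X$ and $Y$ are intervals.

**Corollary 2.** Define $A:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S\times\mathcal A}$ by $(Af)(s,a)=f(s)-\gamma P(s,a)\cdot f$. It is injective, and $z_g=AV_g-r_g$.

Suppose $(\tilde{\mathcal M},\tilde\beta)$ gives the same action probabilities. Comparing each action with the most likely one gives $\tilde\beta\tilde z_g=\beta z_g$. Along the regular path, the derivative of this function has jumps $\beta j_kAh_k$, which span $\operatorname{range}A$ by Lemma 2. These jumps also lie in $\operatorname{range}\tilde A$, because $\tilde z_g+\tilde r_g$ does and $\tilde r$ is $C^1$. Both ranges have dimension $n$, so they are equal.

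For any reward $r$, uniqueness in (1) says that its gap function is the only element $z$ of $\operatorname{range}A-r$ with $\min_az(s,a)=0$ for all $s$. So the two models have the same gaps for every reward. □

### A.5 Proofs of Theorem 2 and Proposition 2

**Part (a).** *The path is regular.* Let $t^*$ be a time with a tie. By the margin condition, $t^*\in(0,1)$ and exactly two policies $\pi,\pi'$ are optimal there. By continuity, no other policy is optimal nearby.

The affine functions $V_t^\pi$ and $V_t^{\pi'}$ are not identical. Otherwise the set of times at which both policies are optimal would be open and closed in $[0,1]$, and would contain $0$. So they agree only at $t^*$. The tie is therefore isolated, and $V=\max(V^\pi,V^{\pi'})$ is not differentiable there. The set of tie times is closed, hence finite. Since $D=\mathcal S$, every state occurs among the $x_k$.

*Kinks are large relative to their spacing.* Let $\ell_k=t_{k+1}-t_k$ and $a=\pi_{k-1}(x_k)$. The gap $z_t(x_k,a)$ vanishes on $[t_{k-1},t_k]$ and is affine on $[t_k,t_{k+1}]$. By Lemma 1, its slope there is

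$$j_k\big(1-\gamma P(x_k,a)\cdot h_k\big)\in(0,j_k].$$

At $t_{k+1}$, the pairs with zero gap exhaust the allowance in the margin condition, so every positive gap is at least $\kappa$. Thus $j_k\ell_k\ge\kappa$. The same argument on the left, with $a=\pi_k(x_k)$, gives

$$\min(\ell_{k-1},\ell_k)\ge\kappa/j_k.\tag{7}$$

Each $t\mapsto V_t(s)$ is convex with slopes in $[-H,H]$. Hence $j_k\le2H$ and $\sum_kj_k\le2nH$. By (7), $\sum_k1/j_k\le1/\kappa$. Cauchy–Schwarz now gives $K^2\le2nH/\kappa$.

By (7), each $\ell_k$ is also at least $\kappa/(2H)$, which is at least four times the mesh. So $[t_k,t_{k+1}]$ contains two grid points at least $\ell_k/2$ apart.

*The error bound.* The true parameters are feasible in (3) and have objective at most $2\epsilon$. Consequently

$$F(t)=\hat\alpha+\hat\beta t+\hat p\cdot V_t-Q_t(s,a)$$

satisfies $|F|\le4\epsilon$ on the grid. Let $\nu=\hat p-\gamma P(s,a)$. By (1), $F$ is the sum of $\nu\cdot V_t$ and an affine function. So $F$ is affine on $[t_k,t_{k+1}]$, with slope at most $16\epsilon/\ell_k$ in absolute value. Its slope jumps by $j_k\,\nu\cdot h_k$ at $t_k$, and (7) gives

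$$|\nu\cdot h_k|\le32\epsilon/\kappa.$$

Applying Lemma 2 to $f=\operatorname{sign}\nu$ yields $\|\nu\|_1=\sum_kb_k\,\nu\cdot h_k\le128HK\epsilon/\kappa$.

**Part (b).** Take $\gamma=\frac12$ and three states $w,x,y$, with $x$ and $y$ absorbing. Each state $s$ has two actions, with rewards $0$ and $t-c_s$, where $(c_w,c_x,c_y)=(\frac14,\frac12,\frac12+2\kappa)$. Both actions at $w$ lead to $x$ with probability $q$, and to $y$ otherwise.

The gap of the worse action at $s$ is $|t-c_s|$, so the margin is $\kappa$ and $D=\mathcal S$. Since $|V_t(x)-V_t(y)|\le4\kappa$, the models with $q=0$ and $q=\epsilon/\kappa$ have Q-values within $2\epsilon$ of each other. Their average is $\epsilon$-accurate for both. The two rows $\gamma P(w,a)$ differ by $\epsilon/\kappa$ in $\ell_1$, so any estimate errs by at least $\epsilon/(2\kappa)$ on one of the models.

**Part (c).** Fix $t$ and a policy $\pi$, and condition on the costs of the pairs used by $\pi$. For every other pair $e$, the gap relative to $V_t^\pi$ equals $c(e)-\alpha_e$, where $\alpha_e$ is now fixed. The policy is optimal exactly when all these gaps are non-negative. Almost surely none of them is zero, so the optimal policy is almost surely unique.

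Conditionally on $\pi$ being optimal, these gaps remain independent. By memorylessness, each is below $\xi$ with probability at most $\xi/\sigma$. Averaging over the conditioning gives, for $i\in\{1,2\}$,

$$\mathbb P\big(\text{at least }n+i\text{ pairs have }z_t<\xi\big)\le\binom{nm}{i}(\xi/\sigma)^i.$$

Gaps are $2H$-Lipschitz in $t$. Choose at most $2H/\kappa$ times such that every $t\in[0,1]$ is within $\kappa/(2H)$ of one of them. If the margin condition fails, then either $n+2$ gaps are below $2\kappa$ at one of these times, or $n+1$ gaps are below $\kappa$ at an endpoint. This has probability at most

$$\frac{2H}\kappa\cdot\frac{(nm)^2}2\cdot\frac{4\kappa^2}{\sigma^2}+\frac{2nm\kappa}\sigma\le\frac{6Hn^2m^2\kappa}{\sigma^2}=\delta.$$

Finally, the costs lower every value by an amount in $[0,H\|c\|_\infty]$, so they change every gap by at most $H\|c\|_\infty$. If $\|c\|_\infty<\Delta/(2H)$, no pair is optimal at both endpoints, and $D=\mathcal S$. A union bound over pairs gives the stated probability. □

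**Proposition 2.** Fix $(s,a)$ and let $\nu=\tilde\gamma\tilde P(s,a)-\gamma P(s,a)$. The function

$$F(t)=\nu\cdot V_t+\tilde r_t(s,a)-r_t(s,a)=(\tilde Q_t-Q_t)(s,a)+\tilde\gamma\tilde P(s,a)\cdot(V_t-\tilde V_t)$$

satisfies $|F|\le2\epsilon$. Between kinks, $|F''|\le2HB+2B\le4HB$.

Take $\eta=\sqrt{\epsilon/(HB)}\le\ell$. Expanding $F(t_k+\eta)+F(t_k-\eta)-2F(t_k)$ on each side of $t_k$ gives

$$j_k|\nu\cdot h_k|\le8\epsilon/\eta+4HB\eta=12\sqrt{HB\epsilon}.$$

Lemma 2, applied to $\operatorname{sign}\nu$, completes the proof. □

### A.6 Proof of Theorem 3

For a kernel $P$, let $Z(P)$ be the space of finite sums $\sum_l\lambda_lV_{t_l}$ with $\sum_l\lambda_l=\sum_l\lambda_lt_l=0$.

Suppose $Z(P)$ is dense in $L^2(\mathcal S)$, and another admissible model has the same Q-values. For each $(s,a)$, let $\nu=\tilde\gamma\tilde p(\cdot\mid s,a)-\gamma p(\cdot\mid s,a)\in L^2$. Then $\langle\nu,V_t\rangle=r_t(s,a)-\tilde r_t(s,a)$ is affine in $t$. So $\nu$ is orthogonal to $Z(P)$, and $\nu=0$. Integrating gives $\tilde\gamma=\gamma$, and then $\tilde P=P$ and $\tilde r=r$.

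It remains to show that $Z(P)$ is generically dense. The set $\mathcal U$ is open in a closed affine subspace of $C(\mathcal S\times\mathcal A\times\mathcal S)$, so it is a Baire space. Optimal values depend continuously on the density in the supremum norm. Hence, for continuous $f$ and $\eta>0$, the set

$$\mathcal U_{f,\eta}=\{P\in\mathcal U:\operatorname{dist}_{L^2}(f,Z(P))<\eta\}$$

is open. We show that it is dense. Intersecting over rational $\eta$ and a countable $L^2$-dense set of continuous $f$ then proves the theorem.

**(i) Reduction to a finite model.** Fix $P\in\mathcal U$. By compactness, its density and $z_0+z_1$ are bounded below by positive constants. Let $\xi>0$ be arbitrarily small. We may assume that both quantities remain positive for every kernel with a measurable density uniformly within $\xi$ of $p$.

Partition $\mathcal S$ into boxes $C_i$ with centres $c_i$, small enough that:

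- $f$ is within $\eta/2$ in $L^2$ of a function $\bar f$ that is constant on each box;
- $|p(s'\mid s,a)-p(s'\mid c_i,a)|<\xi/3$ for all $s',a$ and all $s$ in an open neighbourhood $O_i$ of the closure of $C_i$.

Let $E$ be the finite-dimensional span of $u_0$, $u_1$ and the indicators $\mathbf 1_{C_i}$. Continuous mean-zero functions are dense among the mean-zero functions in $L^2$. So we can choose finitely many of them, $\zeta_l$, such that only the almost everywhere constant elements of $E$ are orthogonal to all $\zeta_l$. Put

$$p_{i,a}=p(\cdot\mid c_i,a)+\sum_l\theta_{i,a,l}\,\zeta_l,$$

with each $\theta_{i,a}$ in a ball so small that the added term is uniformly below $\xi/3$ in absolute value.

Let $P^*$ use the density $p_{i,a}$ at every $s\in C_i$. Its values $V^*_t$ are constant on boxes. They are the values of the finite model with states $i$, transition probabilities $\int_{C_{i'}}p_{i,a}$ and rewards $\int u_t\,p_{i,a}$. By the choice of $\xi$, every state of this finite model is a decision state.

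**(ii) The finite model produces $\bar f$.** For any policy $\pi$ of the finite model, the function $M=u_t+\gamma V_t^\pi$ lies in $E$. It is not almost everywhere constant. If it were, $V_t^\pi=(P^*)^\pi M$ would be constant, and then so would $u_t$. Hence $\theta_{i,a}\mapsto\int M\,p_{i,a}$ is non-constant. By Lemma 3, we may choose $\theta$ so that the finite model is regular.

By Lemma 2, $\bar f$ is a linear combination of the kinks of $V^*_t$. Since $V_t^*$ is piecewise affine, each kink equals a second difference $(V^*_{t_k+\delta}+V^*_{t_k-\delta}-2V^*_{t_k})/\delta$ for small $\delta$. Therefore

$$\bar f=\sum_l\lambda_lV^*_{t_l}\qquad\text{with }\sum_l\lambda_l=\sum_l\lambda_lt_l=0.\tag{8}$$

**(iii) Restoring continuity.** Choose a continuous partition of unity $(\chi_i)$ subordinate to $(O_i)$, with $\chi_i=\mathbf 1_{C_i}$ outside a set $\Omega$ of arbitrarily small measure. Let $P'$ have density $\sum_i\chi_i(s)p_{i,a}(s')$. It is continuous and within $2\xi/3$ of $P$, so $P'\in\mathcal U$.

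Let $\omega=|V_t^{P'}-V_t^*|$. It is bounded by $C=2H\max(\|u_0\|_\infty,\|u_1\|_\infty)$. Let $b$ bound the densities $p_{i,a}$. Outside $\Omega$ the two kernels agree, so (1) gives

$$\sup_{\mathcal S\setminus\Omega}\omega\le\gamma\Big(\sup_{\mathcal S\setminus\Omega}\omega+Cb|\Omega|\Big),\qquad\text{and hence}\qquad\sup_{\mathcal S\setminus\Omega}\omega\le HCb|\Omega|.$$

Thus $V_t^{P'}\to V_t^*$ in $L^2$ as $|\Omega|\to0$. The finitely many coefficients in (8) do not depend on $\Omega$. For small enough $|\Omega|$, the element $\sum_l\lambda_lV^{P'}_{t_l}$ of $Z(P')$ is therefore at distance less than $\eta/2$ from $\bar f$. So $P'\in\mathcal U_{f,\eta}$, which proves density. □
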